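\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Agnostic learning of polynomial threshold functions\\ under isoperimetry}
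\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that polynomial threshold functions of any fixed degree can be learned agnostically, to any fixed excess error, in time polynomial in the dimension under every distribution which satisfies a Poincar\'e inequality and whose potential has a Hessian bounded from above. The distribution is unknown and needs neither product structure nor symmetry. Under a logarithmic Sobolev inequality the running time is $d^{\mathrm{poly}(1/\eps)}$. To this end, we split a polynomial into products of lower degree and a part with light tails. This gives a dimension-free moment matching theorem, which extends a theorem of Kane from the Gaussian measure to all of these distributions. As further applications we obtain testable learners, as well as smoothed agnostic learners under every isotropic log-concave distribution. We also show that neither of the two hypotheses can be omitted. For Boolean functions of ellipsoids, log-concavity alone suffices.
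\end{abstract}

\tableofcontents

\section{Introduction}

We study agnostic learning of \emph{polynomial threshold functions (PTFs)}, i.e.~of classifiers $x\mapsto\sgn p(x)$ with $p$ of degree at most $\ell$, under input distributions on $\R^d$ which are neither Gaussian nor products. The learner sees independent copies of a pair $(X,Y)\in\R^d\times\{\pm1\}$, with no assumption on the label. It has to return a classifier with error at most $\opt+\eps$, where $\opt$ is the smallest error in the class.

This model goes back to Kearns, Schapire and Sellie \cite{KSS}. Without a restriction on the law of $X$ it is believed to be intractable even for halfspaces \cite{Dan}. Kalai, Klivans, Mansour and Servedio \cite{KKMS} showed that $L^1$-regression on polynomials learns halfspaces under every log-concave distribution in time $d^{O_\eps(1)}$, and Kane, Klivans and Meka \cite{KKM} extended this to functions of several halfspaces. For PTFs of higher degree such guarantees are known under the Gaussian measure and on the hypercube \cite{DHK,KaneGSA}. They rest on a noise operator which is diagonalized by polynomials, and a general distribution has no such operator. For log-concave distributions with known moments, \cite{DKS} achieves an error which is a small power of $\opt$. To our knowledge it has remained open whether a geometric condition on the distribution suffices to learn PTFs with error $\opt+\eps$ in polynomial time. For $\ell\ge3$ this is so even for densities $e^{-V}$ with $I\preceq\nabla^2V\preceq2I$.

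The argument for halfspaces does not extend. It approximates the sign by a polynomial in one linear form, and uses that this form has an exponential moment. Bun and Steinke \cite{BS} proved that approximation is impossible, at any degree, for densities like $\exp(-|t|^{0.99})$. A polynomial of degree $\ell$ in a log-concave vector can have tails as heavy as $\exp(-|t|^{1/\ell})$.

The goal of this work is to answer the question under the two standard hypotheses of the theory of sampling: \emph{isoperimetry} and \emph{smoothness}. Let $X$ have a density $e^{-V}$ with $\nabla^2V\preceq LI$, and let its law satisfy a Poincar\'e inequality with constant $\kappa$. We show in Theorem~\ref{ThmLearn} that Boolean functions of $s$ PTFs of degree $\ell$ are agnostically learnable in time $d^{O(k)}$, where $k$ depends only on $\ell$, $s$, $\kappa L$ and $\eps$. Under a logarithmic Sobolev inequality we obtain
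\[
k=(s\kappa L/\eps)^{O_\ell(1)} .
\]
A power of $1/\eps$ in the exponent is needed by statistical query algorithms already for Gaussian halfspaces \cite{DKPZ}. The result follows from Theorem~\ref{ThmFool}, which says that the first $k$ moments of such a distribution determine the expectation of every PTF up to $\eps$. For the Gaussian measure this is due to Diakonikolas, Kane and Nelson \cite{DKN} when $\ell=2$ and to Kane \cite{KaneInd} in general.

The proof uses that exponential moments are needed only for the generators of an algebra, not for all its elements. This principle is familiar from weighted approximation, see Nachbin \cite{Nac} and \cite[Theorem~3.9]{CST}. The coordinates do generate all polynomials, but there are $d$ of them. We need generators whose number does not depend on $d$, and we find them by removing products from the leading tensor until it is flat. Decompositions of this kind were developed for Gaussian chaos in \cite{KaneInd,DS}, where the flat part is nearly Gaussian. In our setting we have no chaos expansion. We use instead that the Poincar\'e inequality alone gives the flat part light tails up to a prescribed order. That estimate is of the type studied by Adamczak and Wolff \cite{AW}, and we give a direct proof.

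Several recent works treat learning beyond the Gaussian measure. The results in \cite{CKKMS,KW,DKM} concern concepts which depend on few linear forms, whereas a PTF may depend on all directions. Bizeul and Klartag \cite{BK} bound the risk of Lipschitz regression under a log-concave measure in terms of its polynomial approximation rate, and note that few such rates are known in high dimension. Testable learning was introduced in \cite{RV} and linked to moment matching in \cite{GKK}. For PTFs it was achieved under the Gaussian measure by Slot, Tiegel and Wiedmer \cite{STW}, and we extend this to all the distributions above.

We do not settle the case of arbitrary PTFs under log-concave measures which are \emph{not} smooth. For these measures we prove two results. All PTFs are learnable in the smoothed model of \cite{CKKMS} (Corollary~\ref{CorSmoothed}), and Boolean functions of ellipsoids are learnable in the usual agnostic model (Theorem~\ref{ThmEll}).

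\subsection{Motivational examples}

Three polynomials illustrate the cases that occur below. The first is $p(x)=x_1^3$ under the standard Gaussian measure. By \cite[Theorem~2]{BS}, polynomials \emph{in $p$} do not approximate $\sgn p$. Polynomials in the factor $x_1$ do, so one should look for factors.

The second is
\[
p(x)=x_1\,q(x),\qquad q(x)=d^{-1/2}\big(|x|^2-\E|X|^2\big),
\]
under a centered measure with Poincar\'e constant one. The factor $q$ is not a function of few linear forms. However, its Hessian has operator norm $2d^{-1/2}$. Hence $|\nabla q|$ is almost constant, and the moments of $q$ of bounded order obey the same bounds as those of a Lipschitz function. Thus $x_1$ and $q$ can serve as generators.

The third is $p(x)=|x|^2-d$ under the uniform measure on the ball of radius $\sqrt{d+2}$. Here $\Var p\le4$ while $\E|\nabla p|^2=4d$, so the gradient does not describe the fluctuations of $p$. Smoothness rules this out. In Section~\ref{SecEll} we treat this example through the convexity of $p$.

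After fixing the notation, we collect in Section~\ref{SecMeasures} the facts on isoperimetric measures that we need. Section~\ref{SecMM} proves the moment matching theorems, which are applied to learning in Section~\ref{SecLearn}. Section~\ref{SecEll} deals with ellipsoids. One proof is postponed to the appendix.

\subsection{Notation}

We write $\ii=\sqrt{-1}$, set $\sgn0=1$, and denote by $\exp_\ell$ the $\ell$-fold iterate of $\exp$. The space of real polynomials of degree at most $\ell$ on $\R^d$, $d\ge2$, is $\Pol_\ell$. For a vector, matrix or tensor, $|\cdot|$ is the Euclidean norm of its entries. Moreover, $\|\cdot\|_{\rm op}$ is the operator norm and $\Sym$ is the orthogonal projection onto symmetric tensors. Given a probability measure $\mu$, we write $\E f=\int f\,d\mu$ and $\|f\|_m=(\E|f|^m)^{1/m}$. The letter $G$ stands for a standard Gaussian variable or vector, independent of everything else.

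A probability measure $\nu$ \emph{matches $k$ moments} of $\mu$ if every $a\in\Pol_k$ is $\nu$-integrable and $\int a\,d\nu=\int a\,d\mu$. For $\ell,s\ge1$, our concept class is
\[
\mathcal C_{\ell,s}=\big\{g(\sgn p_1,\dots,\sgn p_s):\ p_1,\dots,p_s\in\Pol_\ell,\ g:\{\pm1\}^s\to\{\pm1\}\big\}.
\]
Constants $C\ge1$ depend only on $\ell$ and may change from line to line.

\section{Isoperimetric measures and polynomials thereon}\label{SecMeasures}

\subsection{Definition and examples of isoperimetric measures}

Throughout, $\mu$ is a probability measure on $\R^d$ with a Lebesgue density.

\begin{definition}
The measure $\mu$ satisfies the \emph{Poincar\'e inequality}, resp.~the \emph{logarithmic Sobolev inequality}, with constant $\kappa$ if for all locally Lipschitz $f\in L^2(\mu)$
\begin{align}
\Var f&\le\kappa\,\E|\nabla f|^2,\tag{P}\label{PI}\\
\E[f^2\log f^2]-\E[f^2]\log\E[f^2]&\le2\kappa\,\E|\nabla f|^2.\tag{LS}\label{LS}
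\end{align}
It is \emph{$L$-smooth} if its density is $e^{-V}$ with $V\in C^2(\R^d)$ and $\nabla^2V\preceq LI$.
\end{definition}

\begin{remark}
We use the following standard facts, see \cite[Chapters~4 and~5]{BGL}. The inequality \eqref{LS} implies \eqref{PI} with the same constant, and \eqref{PI} implies that all moments are finite. Both inequalities pass to products with the larger of the two constants, and to convolutions with the sum of the constants.
\end{remark}

\begin{example}\label{ExMeasures}
\begin{enumerate}
\item If $\alpha I\preceq\nabla^2V\preceq LI$ with $\alpha>0$, then \eqref{LS} holds with $\kappa=1/\alpha$ by the Bakry--\'Emery criterion \cite{BGL}.
\item\label{ExKLS} Every isotropic log-concave measure satisfies \eqref{PI} with a universal constant. This is the recently proved Kannan--Lov\'asz--Simonovits conjecture, see \cite[Theorem~1.1]{BKL} and \cite{BaKa}.
\item\label{ExConv} If the law of $X$ satisfies \eqref{PI} or \eqref{LS} with constant $\kappa$, then the law of $X+\sigma G$ does so with constant $\kappa+\sigma^2$. It is also $\sigma^{-2}$-smooth, since
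\[
\nabla^2V(y)=\sigma^{-2}I-\sigma^{-4}\Cov(X\mid X+\sigma G=y).
\]
\end{enumerate}
\end{example}

The product $\kappa L$, the class $\mathcal C_{\ell,s}$ and moment matching are invariant under dilations. Hence, in Sections~\ref{SecMeasures} and~\ref{SecMM} and in the appendix, \emph{we assume \eqref{PI} with $\kappa=1$}. We set $\gamma=1/2$ if also \eqref{LS} holds with $\kappa=1$, and $\gamma=1$ otherwise.

\subsection{The spaces $\Pol_\ell$}

For locally Lipschitz $f$ such that $f$ and $\nabla f$ grow at most polynomially, we have the estimate of Aida and Stroock \cite{AS}
\begin{equation}\label{EqAS}
\|f\|_m\le\|f\|_2+m^\gamma\|\nabla f\|_m,\qquad m\ge2.
\end{equation}
Indeed, \eqref{PI} for $|f|^{m/2}$ and H\"older's inequality give $\|f\|_m^2\le\|f\|_{m/2}^2+\frac{m^2}4\|\nabla f\|_m^2$, which can be iterated. In the same way \eqref{LS} gives $\frac{d}{dm}\|f\|_m^2\le\|\nabla f\|_m^2$.

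We equip polynomials with the Sobolev norm
\[
\|p\|_S=\sum_{j\ge0}\|\nabla^jp\|_2 .
\]
For a symmetric tensor $T$ of order $j\ge1$, the \emph{Appell polynomial} $A_T\in\Pol_j$ has leading form $\langle T,x^{\otimes j}\rangle$ and satisfies $\E\nabla^iA_T=0$ for $0\le i<j$. It is obtained by choosing the homogeneous parts of degree $j-1,\dots,0$ one after the other.

\begin{lemma}\label{LemBasic}
Let $p,u,v\in\Pol_\ell$, and let $T$ be a symmetric tensor of order between $1$ and $\ell$. Then, for all $j\ge0$ and $m\ge2$,
\[
\|\nabla^jp\|_m\le m^\ell\|p\|_S,\qquad \|uv\|_S\le C\|u\|_S\|v\|_S,\qquad\|A_T\|_S\le C|T|.
\]
\end{lemma}
\begin{proof}
By \eqref{EqAS} for $f=|\nabla^jp|$, we have $\|\nabla^jp\|_m\le\|\nabla^jp\|_2+m\|\nabla^{j+1}p\|_m$. Iterating gives the first bound. The second follows from the Leibniz rule, the Cauchy--Schwarz inequality and the first bound with $m=4$. If $T$ has order $j$, then \eqref{PI}, applied entrywise, gives $\|\nabla^iA_T\|_2\le\|\nabla^{i+1}A_T\|_2$ for $i<j$. Since $\nabla^jA_T=j!\,T$, the third bound follows.
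\end{proof}

Smoothness enters only through the next proposition, which is proved in Appendix~\ref{AppProof}.

\begin{proposition}\label{PropSmooth}
Let $\mu$ be $L$-smooth with $L\ge1$, and let $p\in\Pol_\ell\setminus\{0\}$. Then:
\begin{enumerate}
\item\label{Sm1} $\|\nabla p\|_2\le\sqrt{\ell L}\,\|p\|_2$. Hence $\|p\|_S\le(\ell+1)(\ell L)^{\ell/2}\|p\|_2$ for $\ell\ge1$.
\item\label{Sm2} $\mu(|p|\le t\|p\|_2)\le CL\,t^{9^{-\ell}}$ for all $t>0$.
\end{enumerate}
\end{proposition}

\section{Moment matching theorems}\label{SecMM}

\subsection{One-dimensional formulation}

It is classical that a real random variable with an exponential moment is determined by its moments. We need a version which involves finitely many moments only. Related quantitative statements appear in \cite{KKM,KW}.

\begin{lemma}\label{LemOne}
Let $\Lambda\ge1$ and let $N\ge1$ be an integer. There are an integer $D\ge\Lambda+N$ and a complex polynomial $\pi$ of degree at most $D$, with $|\pi(t)|\le(1+|t|)^D$ on $\R$, such that
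\[
\|e^{\ii\xi}-\pi(\xi)\|_{L^2}\le e^{-N}
\]
for every real random variable $\xi$ with $\|\xi\|_{L^{2j}}\le\Lambda(2j)^\gamma$ for $j=1,\dots,D$. Moreover, $D\le111\Lambda^2+N$ if $\gamma=1/2$, and $D\le2^{62\Lambda}N$ if $\gamma=1$.
\end{lemma}
\begin{proof}
Let $\tau_m(t)=\sum_{j<m}(\ii t)^j/j!$. Then $|e^{\ii t}-\tau_m(t)|\le|t|^m/m!$ and $|\tau_m(t)|\le(1+|t|)^m$. For $\gamma=1/2$, take $D=\lceil110\Lambda^2\rceil+N$ and $\pi=\tau_D$. The error is at most $(e\Lambda\sqrt{2/D})^D\le e^{-D}$.

For $\gamma=1$, take $n=\lceil60\Lambda\rceil$, $D_j=2^jN$, $D=\sum_{j=1}^nD_j$ and $\pi(t)=\prod_{j=1}^n\tau_{D_j}(t/n)$. Expanding the product around $\prod_{j=1}^ne^{\ii t/n}$ gives
\[
|e^{\ii t}-\pi(t)|\le\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\frac{|t/n|^{J}}{\prod_{j\in I}D_j!},\qquad J=J(I)=\sum_{j\in I}D_j .
\]
The multinomial coefficient $J!/\prod_{j\in I}D_j!$ equals $\prod_{j\in I}\binom{J_j}{D_j}$, where $J_j=\sum_{i\in I,\,i\le j}D_i<2D_j$. Hence it is at most $4^J$. At $t=\xi$, the term of index $I$ therefore has $L^2$-norm at most
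\[
(J/30)^J\,4^J/J!\le(4e/30)^J\le e^{-J}.
\]
The integers $J(I)\ge2N$ are distinct, so the sum is at most $2e^{-2N}\le e^{-N}$.
\end{proof}

\subsection{Decomposition of polynomials}

For a symmetric tensor $T$ of order $j\ge2$, we define
\[
\|T\|_\flat=\max\big\{\langle T,U\otimes V\rangle:\ |U|,|V|\le1\big\},
\]
where $U$ and $V$ range over tensors of orders $a$ and $j-a$, with $1\le a<j$. Thus $\|T\|_\flat$ is the largest operator norm of $T$ viewed as a $d^a\times d^{j-a}$ matrix.

\begin{lemma}\label{LemFlat}
Let $\ell\ge2$ and $M\ge2$. Let $T$ be symmetric of order $\ell$, with $|T|\le1$ and $\|T\|_\flat\le\delta:=M^{-\ell2^\ell}$. Then $\|A_T\|_m\le Cm^\gamma$ for $2\le m\le M$.
\end{lemma}
\begin{proof}
Put $q=A_T$ and $O_j(x)=\|\nabla^jq(x)\|_\flat$ for $j\ge2$. Fix $2\le j<\ell$ and $1\le a<j$, and let $H$ be $\nabla^jq$ viewed as a $d^a\times d^{j-a}$ matrix. Then $\E H=0$. Placing $\partial_1H,\dots,\partial_dH$ side by side, or on top of each other, gives a matrix of operator norm at most $O_{j+1}$. Hence \eqref{PI} yields, for every unit vector $u$,
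\[
\E|H^\top u|^2\le\E\sum_i|(\partial_iH)^\top u|^2\le\E O_{j+1}^2 .
\]
It follows that
\[
|\E HH^\top|^2\le\|\E HH^\top\|_{\rm op}\,\tr\E HH^\top\le\|O_{j+1}\|_2^2\,\|H\|_2^2 .
\]
Moreover, $\sum_i|\partial_i(HH^\top)|^2\le4\sum_i|(\partial_iH)H^\top|^2\le4\,O_{j+1}^2|H|^2$. By applying \eqref{PI} to the entries of $HH^\top$, we conclude that
\[
\E\|H\|_{\rm op}^4\le\E|HH^\top|^2\le5\,\|O_{j+1}\|_4^2\,\|H\|_4^2 .
\]
Lemma~\ref{LemBasic} gives $\|H\|_4\le C$. Summing over $a$, we get $\|O_j\|_4\le C\|O_{j+1}\|_4^{1/2}$. Since $O_\ell\le\ell!\,\delta$, this shows
\begin{equation}\label{EqO}
\|O_j\|_4\le C\delta^{2^{-\ell}}=CM^{-\ell},\qquad 2\le j\le\ell .
\end{equation}

For a unit vector $\theta$, we have $\partial_\theta\langle\nabla^jq,U\otimes V\rangle=\langle\nabla^{j+1}q,U\otimes(V\otimes\theta)\rangle$. Hence $|\nabla O_j|\le O_{j+1}$ almost everywhere, and likewise $|\nabla|\nabla q||\le O_2$. Repeated use of \eqref{EqAS}, together with \eqref{EqO}, gives for $2\le m\le M$
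\[
\|\nabla q\|_m\le\|\nabla q\|_2+\sum_{j=2}^\ell m^{j-1}\|O_j\|_2\le C .
\]
A last application of \eqref{EqAS}, now to $q$, completes the proof.
\end{proof}

\begin{proposition}\label{PropDecomp}
For $\ell\ge1$ there is $C_0=C_0(\ell)\ge1$ with the following property. Let $M\ge N\ge2$ and $p\in\Pol_\ell$ with $\|p\|_S\le N$. Then
\[
p=q+u_0+\sum_{i=1}^ru_iv_i,\qquad 0\le r\le M^{C_0},
\]
where $q\in\Pol_\ell$ satisfies $\|q\|_m\le C_0Nm^\gamma$ for $2\le m\le M$, and where all $u_i$ and $v_i$ lie in $\Pol_{\ell-1}$ and have Sobolev norm at most $M^{C_0}$.
\end{proposition}
\begin{proof}
For $\ell=1$, take $r=0$, $u_0=\E p$ and $q=p-\E p$, and use \eqref{EqAS}.

Let $\ell\ge2$ and let $\delta$ be as in Lemma~\ref{LemFlat}. We start from $T_0=\nabla^\ell p/(N\ell!)$, which satisfies $|T_0|\le1$. As long as $c_i:=\|T_{i-1}\|_\flat>\delta$, we choose $U_i,V_i$ attaining this maximum. They can be taken symmetric, because $T_{i-1}$ is symmetric. We set $T_i=T_{i-1}-c_i\Sym(U_i\otimes V_i)$. Then $c_i\le|T_{i-1}|\le1$ and
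\[
|T_i|^2\le|T_{i-1}|^2-2c_i^2+c_i^2<|T_{i-1}|^2-\delta^2 .
\]
Hence the process stops after $r\le\delta^{-2}$ steps, with $|T_r|\le1$ and $\|T_r\|_\flat\le\delta$.

Put $q=NA_{T_r}$, $u_i=Nc_iA_{U_i}$ and $v_i=A_{V_i}$. The terms of degree $\ell$ cancel in $u_0:=p-q-\sum_{i=1}^ru_iv_i$. The bound on $q$ is Lemma~\ref{LemFlat}. By Lemma~\ref{LemBasic}, all Sobolev norms are at most $C(r+1)N$, which is bounded by a power of $M$.
\end{proof}

\begin{remark}
The number of products grows with $M$, but the constant $C_0N$ in the moment bound for $q$ does not. This allows us to choose $M$ \emph{after} applying Lemma~\ref{LemOne}.
\end{remark}

\subsection{Moment matching for characteristic functions}

The next theorem does not assume smoothness. The factor $a$ in its statement is needed for the induction.

\begin{theorem}[Moment matching on $\Pol_\ell$]\label{ThmFourier}
Let $N\ge2$ be an integer. Let $\nu$ match $k$ moments of $\mu$, where $k\ge N^C$ if $\gamma=1/2$, and $k\ge\exp_\ell(CN)$ if $\gamma=1$. Then, for every $p\in\Pol_\ell$ with $\|p\|_S\le N$ and every complex polynomial $a$ of degree at most $N$,
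\[
\Big|\int a\,e^{\ii p}\,d(\mu-\nu)\Big|\le e^{-N}\|a\|_{2^{\ell+1}} .
\]
\end{theorem}
\begin{proof}
We use induction on $\ell$. For $\ell=0$ the integral vanishes once $k\ge N$. Let $\ell\ge1$ and $\|a\|_{2^{\ell+1}}=1$. We apply Lemma~\ref{LemOne} with $\Lambda=C_0N$ and with $N+2$ in place of $N$, which gives $D$ and $\pi$. We set
\[
M=2^{\ell+1}D,\qquad W=M^{C_0},\qquad n=2\lceil M^2+N+\log(12W)\rceil,\qquad R=2e\,n^\ell W,
\]
and decompose $p$ by Proposition~\ref{PropDecomp} with this $M$. We assume that $k\ge\ell n$. Since $n\ge2M$, all even moments used below are then the same under $\mu$ and $\nu$.

First, we replace $e^{\ii q}$ by $\pi(q)$. Lemma~\ref{LemOne} applies to $q$ under both measures. By the Cauchy--Schwarz inequality, the replacement changes the integral by at most $2e^{-N-2}\le e^{-N}/3$. The polynomial $b=a\,\pi(q)$ has degree at most $N+\ell D\le M$, and H\"older's inequality gives
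\begin{equation}\label{Eqb}
\|b\|_{L^2(\nu)}=\|b\|_2\le\|b\|_{2^\ell}\le(1+\|q\|_M)^D\le(1+M^2)^M\le e^{M^2}.
\end{equation}
It remains to estimate $\int b\,e^{\ii u_0}\prod_{i=1}^re^{\ii u_iv_i}\,d(\mu-\nu)$.

Next, we cut off the factors. Let $\chi(t)=\P(|t+G|\le R)$, and let $z$ be one of $u_1,v_1,\dots,u_r,v_r$. By Markov's inequality and Lemma~\ref{LemBasic}, we have for $\lambda\in\{\mu,\nu\}$
\[
\int(1-\chi(z))^2\,d\lambda\le\int(1-\chi(z))\,d\lambda\le\Big(\frac{n^\ell W+\sqrt n}{R}\Big)^n\le e^{-n}.
\]
We replace each $e^{\ii u_iv_i}$ by $\varphi(u_i,v_i)$, where $\varphi(u,v)=\chi(u)\chi(v)e^{\ii uv}$. By \eqref{Eqb}, this changes the integral by at most $4re^{M^2}e^{-n/2}\le e^{-N}/3$.

Finally, we linearize the products. Write $\varphi(u,v)=\int e^{\ii(\xi u+\zeta v)}\rho(\xi,\zeta)\,d\xi\,d\zeta$. The function $\chi$ is entire, with $|\chi(t+\ii y)|\le e^{y^2/2}\chi(t)$. Moving the contour in $u$ by $\pm\ii$ in the Fourier transform gives
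\[
|\rho(\xi,\zeta)|\le e^{1/2-|\xi|}\int\chi(u)\,du\int\chi(v)e^{|v|}\,dv\le8eR^2e^{R-|\xi|}.
\]
The same bound holds with $\zeta$ in place of $\xi$. Taking the geometric mean of the two bounds, we find an absolute constant $C_1$ such that
\begin{equation}\label{Eqrho}
\int|\rho(\xi,\zeta)|\,e^{(|\xi|+|\zeta|)/4}\,d\xi\,d\zeta\le e^{C_1R}.
\end{equation}
For $\omega=(\xi_i,\zeta_i)_{i\le r}$, put $p_\omega=u_0+\sum_{i=1}^r(\xi_iu_i+\zeta_iv_i)\in\Pol_{\ell-1}$. By Fubini's theorem, the remaining integral equals
\begin{equation}\label{EqLin}
\int_{\R^{2r}}\Big(\int b\,e^{\ii p_\omega}\,d(\mu-\nu)\Big)\prod_{i=1}^r\rho(\xi_i,\zeta_i)\,d\omega,
\end{equation}
where the outer integral is absent if $r=0$. Let
\[
\Omega=4(M^2+N+C_1WR+3),\qquad N'=\lceil(1+\Omega)W\rceil .
\]
If $\|\omega\|_{\ell^1}\le\Omega$, then $\|p_\omega\|_S\le N'$ and $\deg b\le N'$. The induction hypothesis with parameter $N'$, together with \eqref{Eqb}, bounds the inner integral by $e^{M^2-N'}$. For all other $\omega$ the inner integral is at most $2e^{M^2}$ in modulus. By \eqref{Eqrho}, the modulus of \eqref{EqLin} is at most
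\[
e^{M^2+C_1WR}\big(e^{-N'}+2e^{-\Omega/4}\big)\le3e^{-N-3}\le e^{-N}/3 .
\]
Adding the three errors proves the estimate.

We have used $k\ge\ell n$ and the requirement on $k$ for degree $\ell-1$ and parameter $N'$. Both $\ell n$ and $N'$ are at most $M^C$. Moreover, $M\le N^C$ if $\gamma=1/2$, and $M\le e^{CN}$ if $\gamma=1$. This gives the stated values of $k$.
\end{proof}

\subsection{Moment matching for threshold functions}

For $\eps\in(0,1/2]$ and $K\ge1$, and with $C=C(\ell)$ large enough, we define
\begin{equation}\label{Eqk}
k(K,\eps)=\begin{cases}\big\lceil(sK/\eps)^{C}\big\rceil&\text{under \eqref{LS}},\\[2pt]\big\lceil\exp_\ell\big((sK/\eps)^{C}\big)\big\rceil&\text{under \eqref{PI}}.\end{cases}
\end{equation}

\begin{theorem}[Moment matching on $\mathcal C_{\ell,s}$]\label{ThmFool}
Let $\mu$ be $L$-smooth with $L\ge1$, and let $\nu$ match $k=k(L,\eps)$ moments of $\mu$. Then every $f\in\mathcal C_{\ell,s}$ satisfies
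\[
\Big|\int f\,d\mu-\int f\,d\nu\Big|\le\eps\qquad\text{and}\qquad\inf_{P\in\Pol_k}\int|f-P|\,d\nu\le\eps .
\]
\end{theorem}
\begin{proof}
We discard zero polynomials and normalize the others by $\|p_i\|_2=1$. Proposition~\ref{PropSmooth}~\ref{Sm1} gives $\|p_i\|_S\le B:=CL^{\ell/2}$. Let $\xi$ and $\xi'$ be the vector $(p_1,\dots,p_s)$ under $\mu$ and $\nu$, respectively. By Theorem~\ref{ThmFourier} with $a=1$, and with $N$ chosen below, their characteristic functions differ by at most $e^{-N}$ on $\{\|\omega\|_{\ell^1}\le N/B\}$.

Let $\eta\in(0,1/2]$. By Fourier inversion, the densities of $\xi+\eta G$ and $\xi'+\eta G$ differ everywhere by at most
\[
\eta^{-s}\big(e^{-N}+2\P(\|G\|_{\ell^1}>\eta N/B)\big)\le\eta^{-s}\big(e^{-N}+2^{s+1}e^{-\eta^2N^2/(2sB^2)}\big).
\]
By Chebyshev's inequality, each of the two vectors lies outside $[-1/\eta,1/\eta]^s$ with probability at most $2s\eta^2$. Hence, for $N=\lceil(sB/\eta)^C\rceil$, their total variation distance is at most $3s\eta$.

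Put $\beta=\P(\min_i|\xi_i|\le2\sqrt\eta)$. Outside an event of probability at most $s\eta$, we have $\max_i|\eta G_i|\le\sqrt\eta$. Thus the sign patterns of $\xi$ and $\xi+\eta G$ differ with probability at most $\beta+s\eta$. Those of $\xi'$ and $\xi'+\eta G$ differ with probability at most
\[
s\eta+\P\big(\min_i|\xi_i'+\eta G_i|\le\sqrt\eta\big)\le4s\eta+\P\big(\min_i|\xi_i+\eta G_i|\le\sqrt\eta\big)\le\beta+5s\eta .
\]
Altogether, $|\int f\,d(\mu-\nu)|\le2(2\beta+9s\eta)$. By Proposition~\ref{PropSmooth}~\ref{Sm2}, we have $\beta\le CsL\eta^{9^{-\ell}/2}$. The choice $\eta=(\eps/(sL))^C$ proves the first claim, with $N\le(sL/\eps)^C$.

By the Hahn--Banach theorem, the infimum in the second claim equals $\int fh\,d\nu$ for some $h$ with $|h|\le1$ and $\int ah\,d\nu=0$ for all $a\in\Pol_k$. Both $(1+h)\nu$ and $(1-h)\nu$ are probability measures matching $k$ moments of $\mu$. The first claim, applied to each of them, gives $2\int fh\,d\nu\le2\eps$.
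\end{proof}

\section{Agnostic learning under isoperimetric measures}\label{SecLearn}

\subsection{Polynomial regression}

Let $\mu$ be the law of $X$, and let $\opt=\inf_{f\in\mathcal C_{\ell,s}}\P(f(X)\ne Y)$. We recall the algorithm of \cite{KKMS}. It minimizes the empirical mean of $|Y-P(X)|$ over $P\in\Pol_k$ by linear programming. It then returns $h=\sgn(P-t)$ for the best threshold $t$. The empirical error of $h$ is at most half of the minimum. With independent repetitions and validation, one obtains in time $\mathrm{poly}(d^k,1/\eps,\log(1/\delta))$ a classifier $h$ such that, with probability at least $1-\delta$,
\begin{equation}\label{EqKKMS}
\P(h(X)\ne Y)\le\tfrac12\inf_{P\in\Pol_k}\E|Y-P(X)|+\tfrac\eps2 ,
\end{equation}
see \cite[Theorem~5 and its proof]{KKMS}. The algorithm needs no knowledge of $\mu$.

\begin{theorem}[Agnostic learning of $\mathcal C_{\ell,s}$]\label{ThmLearn}
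Let $\mu$ be $L$-smooth and satisfy \eqref{PI} or \eqref{LS} with constant $\kappa$, where $\kappa L\ge1$. Let $k=k(\kappa L,\eps)$ be given by \eqref{Eqk}. Then polynomial regression of degree $k$ runs in time $\mathrm{poly}(d^k,1/\eps,\log(1/\delta))$ and, with probability at least $1-\delta$, has error at most $\opt+\eps$.
\end{theorem}
\begin{proof}
After a dilation, $\mu$ has constant one and is $\kappa L$-smooth. Theorem~\ref{ThmFool} with $\nu=\mu$ gives, for every $f\in\mathcal C_{\ell,s}$,
\[
\inf_{P\in\Pol_k}\E|Y-P(X)|\le2\,\P(f(X)\ne Y)+\eps .
\]
The claim now follows from \eqref{EqKKMS}.
\end{proof}

\subsection{Smoothed and testable learning}

In the smoothed model of \cite{CKKMS}, the learner is given the unperturbed data and competes with
\[
\opt_\sigma=\inf_{f\in\mathcal C_{\ell,s}}\P\big(f(X+\sigma G)\ne Y\big).
\]

\begin{corollary}[Smoothed agnostic learning]\label{CorSmoothed}
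Let $\mu$ satisfy \eqref{PI} or \eqref{LS} with constant $\kappa$, and let $\sigma>0$. Then polynomial regression of degree $k(1+\kappa/\sigma^2,\eps)$ has error at most $\opt_\sigma+\eps$ with probability at least $1-\delta$. In particular, for fixed $\ell,s,\sigma,\eps$, this takes polynomial time under every isotropic log-concave distribution.
\end{corollary}
\begin{proof}
By Example~\ref{ExMeasures}~\ref{ExConv}, Theorem~\ref{ThmFool} applies to a dilation of the law of $X+\sigma G$. For $P\in\Pol_k$, the function $\bar P(x)=\E P(x+\sigma G)$ lies in $\Pol_k$. By Jensen's inequality,
\[
\inf_{P\in\Pol_k}\E|Y-\bar P(X)|\le\inf_{P\in\Pol_k}\E|Y-P(X+\sigma G)|\le2\opt_\sigma+\eps .
\]
We conclude by \eqref{EqKKMS} and Example~\ref{ExMeasures}~\ref{ExKLS}.
\end{proof}

A \emph{tester-learner} \cite{RV} for a target $\mu$ receives samples from an arbitrary distribution and may reject them. If $X$ has law $\mu$, it must accept with probability at least $0.9$. For every distribution, the probability that it accepts and outputs a classifier of error larger than $\opt+\eps$ must be at most $0.1$.

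\begin{corollary}[Testable learning]
Let $\mu$ be as in Theorem~\ref{ThmLearn}, and let $k=k(\kappa L,\eps/4)$. Given the moments of $\mu$ up to order $2k$, there is a tester-learner for $\mathcal C_{\ell,s}$ with running time $(dk\kappa L/\eps)^{O(k)}$.
\end{corollary}
\begin{proof}
Assume that $\kappa=1$ and put $\eta=\eps/4$. For $a\in\Pol_k$, Lemma~\ref{LemBasic} and Proposition~\ref{PropSmooth}~\ref{Sm1} give $\|a\|_4\le H\|a\|_2$, where $H=4^k(k+1)(kL)^{k/2}$. By H\"older's inequality, $\|a\|_2\le H^2\|a\|_1$.

Let $1,\phi_1,\dots,\phi_J$ be an orthonormal basis of $\Pol_k$ in $L^2(\mu)$. We draw $n$ samples, where $n$ is a large constant multiple of $JH^4/\eta^2$, and denote by $\hat\mu$ the empirical law of the inputs. We accept if $\sum_j(\int\phi_j\,d\hat\mu)^2\le\eta^2/H^4$, and then run the regression on the same sample. If $X$ has law $\mu$, the sum has mean $J/n$, so we accept with probability at least $0.9$.

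Upon acceptance, $|\int a\,d(\mu-\hat\mu)|\le\eta\|a\|_1$ for all $a\in\Pol_k$. By the Hahn--Banach theorem there is $w$ with $|w|\le1$ and $\int a\,d(\mu-\hat\mu)=\eta\int aw\,d\mu$ on $\Pol_k$. Hence
\[
\nu=\frac{\hat\mu+\eta(1+w)\mu}{1+\eta}
\]
matches $k$ moments of $\mu$. By Theorem~\ref{ThmFool}, every $f\in\mathcal C_{\ell,s}$ is within $2\eta$ of $\Pol_k$ in $L^1(\hat\m u)$. Thus the empirical error of the output exceeds that of $f$ by at most $\eta$. The output lies in a class of VC dimension at most $J+1$. Hence, with probability at least $0.9$, empirical and true errors differ by at most $\eta$ on that class and for a fixed $f$ with error at most $\opt+\eta$. The output then has error at most $\opt+4\eta$.
\end{proof}

\subsection{On the two hypotheses}

Neither hypothesis of Theorem~\ref{ThmFool} can be omitted, even for one quadratic polynomial. In particular, no subgaussian tail bound can replace isoperimetry.

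\begin{proposition}
There is an absolute constant $c>0$ such that, for infinitely many $d$, there are $p\in\Pol_2$ and a measure $\mu$ on $\R^d$ with $cI\preceq\Cov(\mu)\preceq c^{-1}I$ and
\[
\inf_{P\in\Pol_k}\E|\sgn p-P|\ge1/3\qquad\text{for all }k\le cd^{1/4}.
\]
The measure can be chosen $1$-smooth and subgaussian with an absolute constant. Alternatively, it can be chosen to satisfy \eqref{PI} with $\kappa=9$.
\end{proposition}
\begin{proof}
Let $o(u)=\sgn(\sum_iu_i-1/2)$ on $\{0,1\}^n$. By \cite{NS}, uniform approximation of $o$ within $2/3$ requires degree larger than $c'\sqrt n$, for an absolute $c'>0$. By linear programming duality, there is a random vector $U\in\{0,1\}^n$ with $\E|o(U)-Q(U)|\ge2/3$ for all $Q$ of degree at most $c'\sqrt n$. It suffices to construct $X\in\R^d$, with $d\le100n^2$, and $p\in\Pol_2$ such that $\P(\sgn p(X)\ne o(U))\le1/6$, where $X$ is an affine function of $U$ with random coefficients independent of $U$. Indeed, $\E[P(X)\mid U]$ is then a polynomial in $U$ of degree at most $\deg P$, and Jensen's inequality gives the claim.

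For the first measure, let $m=100n$ and $X_{ij}=(1+U_i)G_{ij}$ for $i\le n$, $j\le m$. Given $U$, this vector is Gaussian with covariance between $I$ and $4I$. Its law is therefore subgaussian and is a convolution with the standard Gaussian measure, hence $1$-smooth. Let $p(x)=m^{-1}\sum_{i,j}(x_{ij}^2-1)-3/2$. Given $U$, the mean of $p(X)$ is $3(\sum_iU_i-1/2)$ and its variance is at most $32n/m$. Chebyshev's inequality gives the required bound.

For the second measure, let $Z$ be uniform on $[-1,1]^n$, let $E$ have independent standard Laplace coordinates, and let $U,Z,E$ be independent. Put $W=U+E/(7\sqrt n)$. The ratio of the densities of $W$ and $E/(7\sqrt n)$ is bounded above and below. Hence $W$ has a finite Poincar\'e constant \cite[Chapter~4]{BGL}, and $(Z,\eta W)$ has constant one for small $\eta>0$. Its $3$-Lipschitz image
\[
X=\big(Z,\,(Z_i^2+\eta W_i)_{i\le n}\big)
\]
has constant $9$, and its covariance is at least $\frac4{45}I$. Let $p(z,y)=\eta^{-1}\sum_i(y_i-z_i^2)-1/2$. Then $p(X)=\sum_iW_i-1/2$, and Chebyshev's inequality bounds the probability of error by $8/49<1/6$.
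\end{proof}

\section{Agnostic learning under log-concave measures for functions of ellipsoids}\label{SecEll}

We now drop smoothness and the normalization of $\mu$. Let $\mathcal E_s\subseteq\mathcal C_{2,s}$ be the class in which $p_1,\dots,p_s$ are convex. It contains all intersections, unions and differences of $s$ ellipsoids or halfspaces.

A convex quadratic polynomial need not have an exponential moment, but its lower tail is light. The following lemma shows that this is enough. It is a two-sided form of Hardy's criterion \cite{Har}. We prove it by analytic continuation in the frequency, as in the proof of \cite[Theorem~3.9]{CST}.

\begin{lemma}\label{LemHardy}
Let $\varrho$ be a probability measure on $\R^s$. Assume that, for some $c>0$ and all $i$,
\[
\int\big(e^{c\sqrt{|t_i|}}+e^{-ct_i}\big)\,d\varrho(t)<\infty .
\]
Then the polynomials are dense in $L^1(\varrho)$.
\end{lemma}
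\begin{proof}
Let $h\in L^\infty(\varrho)$ annihilate all polynomials. We have to show that $h=0$. The function $\cos(\lambda\sqrt t)=\sum_j(-\lambda^2t)^j/(2j)!$ is entire in $\lambda$. Its modulus is at most $e^{|\operatorname{Im}\lambda|\sqrt t}$ for $t\ge0$, and at most $e^{|\lambda|\sqrt{|t|}}$ for $t<0$. Hence, by H\"older's inequality,
\[
F(\lambda)=\int\prod_{i=1}^s\cos(\lambda_i\sqrt{t_i})\,h(t)\,d\varrho(t)
\]
is holomorphic on $\{\max_i|\operatorname{Im}\lambda_i|<c/s\}$. Its Taylor coefficients at zero vanish, so $F\equiv0$.

Now we integrate $F$ against independent centered Gaussian variables $\lambda_i$ of variance $2u_i$, where $0<u_i<c/s$. We have $\E\cos(\lambda_i\sqrt t)=e^{-u_it}$ and $\E|\cos(\lambda_i\sqrt t)|\le\max(1,e^{-u_it})$. Fubini's theorem therefore gives $\int e^{-\langle u,t\rangle}h\,d\varrho=0$. By analyticity, this extends to complex $u$ with $0<\operatorname{Re}u_i<c/s$. Thus, for real $u$ in this range, the finite signed measure $e^{-\langle u,t\rangle}h\,d\varrho$ has zero Fourier transform, and $h=0$.
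\end{proof}

\begin{theorem}[Agnostic learning of $\mathcal E_s$]\label{ThmEll}
For all $s$ and $\eps>0$ there is $k$ such that, for every $d$, every log-concave $\mu$ on $\R^d$ and every $f\in\mathcal E_s$,
\[
\inf_{P\in\Pol_k}\|f-P\|_1\le\eps .
\]
Hence $\mathcal E_s$ is agnostically learnable in time $d^{O_{s,\eps}(1)}$ under every log-concave distribution.
\end{theorem}
\begin{proof}
Let $p$ be a convex quadratic polynomial with mean zero and variance one under a log-concave $\mu$. By \cite[Theorems~7 and~8]{CW}, with an absolute constant $C$,
\begin{equation}\label{EqCW}
\|p\|_m\le Cm^2,\qquad\mu(|p-\theta|\le t)\le C\sqrt t\qquad(m\ge2,\ \theta\in\R,\ t>0).
\end{equation}
By Pr\'ekopa's theorem, $\Phi(t)=\mu(p\le t)$ is log-concave. Chebyshev's inequality gives $\Phi(-2)\le1/4$ and $\Phi(2)\ge3/4$. Consequently,
\begin{equation}\label{EqLow}
\Phi(t)\le3^{(t+2)/4},\qquad t\le-2 .
\end{equation}

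Assume by contradiction that, for every $n$, there are a log-concave $\mu_n$ and a concept in $\mathcal E_s$ at $L^1(\mu_n)$-distance more than $\eps$ from $\Pol_{2n}$. We can take its defining polynomials nonconstant. Let $\varrho_n$ be their joint law after standardizing each to mean zero and variance one. In these coordinates the concept is
\[
f_n(t)=g_n\big(\sgn(t_1-\theta_{n,1}),\dots,\sgn(t_s-\theta_{n,s})\big).
\]
Along a subsequence, $g_n=g$ does not depend on $n$, $\theta_n\to\theta\in[-\infty,\infty]^s$, and $\varrho_n\to\varrho$ weakly. Let $f$ be the function defined in the same way by $g$ and $\theta$.

By \eqref{EqCW}, \eqref{EqLow} and Fatou's lemma, $\varrho$ satisfies the assumption of Lemma~\ref{LemHardy}. So there is a polynomial $Q$ with $\int|f-Q|\,d\varrho<\eps$. By \eqref{EqCW}, the hyperplanes $\{t_i=\theta_i\}$ are $\varrho$-null sets, and $Q$ is uniformly integrable with respect to the $\varrho_n$. Off these hyperplanes, $f_n\to f$ locally uniformly. Hence $\int|f_n-Q|\,d\varrho_n<\eps$ for large $n$. Composing $Q$ with the standardized polynomials gives an element of $\Pol_{2\deg Q}$, which is a contradiction. The statement on learning follows from \eqref{EqKKMS}.
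\end{proof}

\appendix
\section{Proof of Proposition~\ref{PropSmooth}}\label{AppProof}

\begin{proof}[Proof of Proposition~\ref{PropSmooth}]
For a smooth, compactly supported vector field $v$, let $\nabla^*v=\langle\nabla V,v\rangle-\operatorname{div}v$. Integration by parts gives $\E\langle v,\nabla f\rangle=\E[f\,\nabla^*v]$. Since $\partial_i\nabla^*v=\nabla^*\partial_iv+(\nabla^2V\,v)_i$, it follows that
\[
\E(\nabla^*v)^2=\E\Big[\sum_{i,j}\partial_jv_i\,\partial_iv_j+\langle v,\nabla^2V\,v\rangle\Big].
\]
Therefore
\begin{equation}\label{EqIBP}
\E\langle v,\nabla f\rangle\le\|f\|_2\big(\|\nabla v\|_2^2+L\|v\|_2^2\big)^{1/2}.
\end{equation}
By cutting off $v$, this extends to smooth $f$ and $v$ which, together with their first derivatives, grow at most polynomially. We prove both claims by induction on $\ell$, the case $\ell=0$ being trivial.

For \ref{Sm1}, the induction hypothesis applied to each $\partial_ip$ gives $\|\nabla^2p\|_2^2\le(\ell-1)L\|\nabla p\|_2^2$. Then \eqref{EqIBP} with $f=p$ and $v=\nabla p$ yields $\|\nabla p\|_2^2\le\sqrt{\ell L}\,\|p\|_2\|\nabla p\|_2$. The bound on $\|p\|_S$ follows by iteration.

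For \ref{Sm2}, we adapt the integration by parts argument of Malliavin calculus, see e.g.~\cite{NP}. Let $\|p\|_2=1$ and $t=\tau^9$. We can assume that $\tau\le1/4$. If $\|\nabla p\|_2\le\tau$, then $\Var p\le\tau^2$ and $|\E p|\ge3/4$, so Chebyshev's inequality gives $\mu(|p|\le t)\le4\tau^2$.

Now let $\|\nabla p\|_2>\tau$. We first show that $\nabla p$ is rarely small. Consider the random polynomial $p_G=\langle G,\nabla p\rangle\in\Pol_{\ell-1}$. The ratio $Q=\|p_G\|_2^2/\|\nabla p\|_2^2$ is a nonnegative quadratic form in $G$ of trace one. Hence
\[
\P(Q\le\tau^2)\le e\,\E e^{-Q/\tau^2}\le e(1+2\tau^{-2})^{-1/2}\le2\tau .
\]
If $Q>\tau^2$, then $\|p_G\|_2\ge\tau^2$, and the induction hypothesis gives $\mu(|p_G|\le\tau^3)\le CL\tau^{9^{1-\ell}}$. Moreover, at a point $x$ with $|\nabla p(x)|\le\tau^4$, we have $\P(|p_G(x)|>\tau^3)\le\tau^2$. Averaging over $G$ gives
\begin{equation}\label{EqGrad}
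\mu(|\nabla p|\le\tau^4)\le2\tau+\tau^2+CL\tau^{9^{1-\ell}} .
\end{equation}

Finally, put $\eta=\tau^4$, $f=\arctan(p/t)$ and $v=\nabla p/(|\nabla p|^2+\eta^2)$. Then $|v|\le1/\eta$ and $|\nabla v|\le|\nabla^2p|/\eta^2$, where $\|\nabla^2p\|_2\le\ell L$ by \ref{Sm1}. The function $\langle v,\nabla f\rangle$ is nonnegative, and it is at least $1/(4t)$ on $\{|p|\le t,\ |\nabla p|\ge\eta\}$. Hence \eqref{EqIBP} gives
\[
\mu(|p|\le t,\ |\nabla p|\ge\eta)\le CLt/\eta^2=CL\tau .
\]
Together with \eqref{EqGrad}, this shows $\mu(|p|\le t)\le CL\tau^{9^{1-\ell}}=CLt^{9^{-\ell}}$.
\end{proof}

\end{document}
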